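# The price of a rough unit network in logistic regression with node-specific intercepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression models for spatial lattices often give each node its own intercept and control these intercepts through their Laplacian energy $\alpha'L_n\alpha$. We ask how much accuracy in the regression coefficients is lost as this energy grows, and answer the question for binary outcomes. On every bounded-degree network without isolated nodes, root-$n$ confidence intervals exist exactly when the energy budget is $O(\sqrt n)$. For a bounded continuous covariate, we find the minimax rate up to constants for every budget. With an uninformative network it is $n^{-\omega/2}\log n$, where $\omega$ is a harmonic measure given by elliptic integrals. When the intercepts and the linear predictor have the same range, this is $n^{-1/4}\log n$. For sparse high-dimensional Gaussian designs, an uninformative network inflates the parametric rate by $\exp\{(1+o(1))(\log\log n)^2/b_0^2\}$, where $b_0$ is the signal strength. The upper bounds are attained by an explicit statistic computed on the edges of the network.

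## 1 Introduction

When a binary outcome, such as the presence of a disease, is recorded at each site of a lattice, measured covariates rarely explain all of the variation in risk. A common remedy is the model

$$
P(y_i=1\mid x_i)=\mu(\alpha_i+x_i'\beta),\qquad \mu(t)=\frac{e^t}{1+e^t},\qquad i=1,\dots,n. \tag{1}
$$

The sites are the nodes of a graph $G_n$ with Laplacian $L_n$, and the intercepts are tied together by their energy $\alpha'L_n\alpha=\sum_{i\sim i'}(\alpha_i-\alpha_{i'})^2$. Li, Levina and Zhu (2019) penalize this energy to improve prediction. Sondhi, Cheng and Shojaie (2024) add high-dimensional covariates and a feature network. They propose root-$n$ intervals for $\beta$ that are intended to remain valid when the networks are partly uninformative.

We ask what such robustness must cost, whatever method is used. Suppose that $|\alpha_i|\le A$ and $\alpha'L_n\alpha\le\mathcal E$. How does the length of the shortest valid interval depend on $\mathcal E$? To isolate the effect of roughness, we take the covariates to be identically distributed across nodes, so that there is no spatial confounding.

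The answer depends on the network only through

$$
\Lambda=20+\mathcal E/\sqrt n .
$$

For one covariate on $[-1,1]$ with slope at least $b_0>0$, the optimal length has exact order $n^{-1/2}\Lambda^{1-\omega(A,b_0)}\log\Lambda$. Here, with $U=\tanh(A/2)$, $V=\tanh(h/2)$ and $k=UV$,

$$
\omega(A,h)=\int_1^{1/U}\frac{dt}{\sqrt{(t^2-1)(1-k^2t^2)}}\Bigg/\int_1^{1/k}\frac{dt}{\sqrt{(t^2-1)(1-k^2t^2)}} . \tag{2}
$$

For Gaussian covariates, possibly with $p\gg n$, the loss relative to $n^{-1/2}$ is smaller than every power of $\Lambda$ and larger than every power of $\log\Lambda$. We determine it up to a power of $\log\Lambda$.

Section 2 constructs the estimator and reviews earlier work. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Logistic Models with a Rough Unit Network

We first consider a scalar covariate with true slope $b^*$, sought in an interval $[b_0,b_1]$ with $0<b_0<b_1$. Section 2.3 reduces the high-dimensional problem to this case.

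The construction uses a special property of the logistic link. If a candidate slope $b$ exceeds $b^*$, the data follow the model with slope $b$ exactly, but with rescaled intercepts that are perturbed by independent, unbounded noise. We estimate a weighted energy that is very sensitive to this noise.

### 2.1 Estimable functions of an intercept

For $h>0$, let $\mathcal D_h=\mathbb C\setminus\{u\in\mathbb R:|u|\ge\coth(h/2)\}$. We say that $f$ *has window $h$* if it is bounded and holomorphic on $\mathcal D_h$, is real on $\mathcal D_h\cap\mathbb R$, and has continuous boundary values $f_+$ from above. Write $\|f\|=\sup_{\mathcal D_h}|f|$ and

$$
w_f(\xi)=\pi^{-1}\operatorname{Im}f_+\big(-\coth(\xi/2)\big)\,\mathbf 1\{0<|\xi|\le h\}.
$$

For a candidate slope $b$, define

$$
\mathcal L_{b,i}f=f(-1)+\int b\,w_f(bx)\,\mu(\alpha_i+b^*x)\,dx .
$$

This quantity is affine in the regression function of node $i$, so it can be estimated by weighting $y_i$. Lemma 1 shows that it equals $f(\tanh(\alpha_i/2))$ when $b=b^*$.

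We use Chebyshev polynomials $\mathsf T_m$ transplanted to $\mathcal D_h$. Let $U,V,k$ be as in (2), and let $\mathsf K,\mathsf K'$ be the complete elliptic integrals of modulus $k$. Let $\mathcal B_R$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $R$. Define

$$
\psi_k(z)=\sin\left(\frac{\pi}{2\mathsf K}\int_0^z\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}}\right),\qquad R=e^{\pi\mathsf K'/(2\mathsf K)} .
$$

The function $\psi_k$ maps $\mathbb C\setminus\{z\in\mathbb R:|z|\ge1/k\}$ conformally onto $\mathcal B_R$. Hence

$$
P_m(u)=\mathsf T_m\big(\psi_k(u/U)\big)
$$

has window $h$. It is bounded by one on $[-U,U]$, which corresponds to $|\alpha_i|\le A$, and grows exponentially in $m$ outside this interval. We write $F$ for the function $P_1$ with $h=b_0$.

### 2.2 An edge statistic

Fix a matching $\mathcal M$ of $G_n$ with $N$ edges, and call one endpoint of each edge left and the other right. Given $h\ge b_0$, let $m$ be the smallest positive even integer with $R^m\ge\Lambda$. Set

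$$
H(u,u')=\{F(u)-F(u')\}^2\{1+P_m(u)\}=\sum_{\sigma=0}^2f_\sigma(u)F(u')^\sigma ,
$$

where $f_\sigma=(-1)^\sigma\binom2\sigma F^{2-\sigma}(1+P_m)$ has window $h$. Our criterion is

$$
Q(b)=\frac1N\sum_{(i,i')\in\mathcal M}\sum_{\sigma=0}^2(\mathcal L_{b,i}f_\sigma)(\mathcal L_{b,i'}F^\sigma).
$$

At $b=b^*$ this is a weighted Laplacian energy, of order at most $\mathcal E/N$. It becomes much larger once $b$ passes $b^*$.

Let $\hat Q$ be obtained by replacing $\mathcal L$ with the estimate $\hat{\mathcal L}$ given below. Form the grid $b^{(0)}=b_0$, $b^{(j+1)}=b^{(j)}+r(b^{(j)})$, stopping at the first point that is at least $b_1$. The estimator is

$$
\hat b=b^{(\hat\jmath)},\qquad \hat\jmath\in\operatorname*{argmin}_j\left\{\frac{n\,\hat Q(b^{(j)})^2}{\Lambda^2M^2}-j\right\}. \tag{3}
$$

It remains to specify the weights, the window $h$, the scale $M$ and the step $r$.

### 2.3 Weights and tuning

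**Bounded design.** Suppose that $x_i$ has an unknown density on $[-1,1]$ that is at least $c_0$. Let $\mathcal M$ be a maximum matching, and take

$$
h=b,\qquad M=1,\qquad r(b)=n^{-1/2}\Lambda^{1-\omega(A,b)}\log\Lambda .
$$

Divide $[-1,1]$ into $J=\lceil\sqrt n\rceil$ equal cells. Let $I_i$ be the cell containing $x_i$. Let $N_i$ count the nodes on the same side of the matching as $i$, including $i$, whose covariate lies in $I_i$. With $n_0=c_0N/J$, put

$$
\hat{\mathcal L}_{b,i}f=f(-1)+\frac{Ny_i}{\max(N_i,n_0)}\int_{I_i}b\,w_f(bx)\,dx,\qquad \hat\beta_1=\hat b .
$$

**Gaussian design.** Suppose that $x_i\sim N(0,\Sigma)$, and write $\|\beta\|_\Sigma^2=\beta'\Sigma\beta$. Split a maximum matching into two halves. Let $\hat\theta^{(0)}$ and $\hat\theta^{(1)}$ be the averages of $\Sigma^{-1}x_iy_i$ over the nodes of each half.

Hard-threshold $\hat\theta^{(0)}$ at $t_n=C\sqrt{\log(2p)/n}$, for a large enough constant $C$. Rescale the result to a vector $e$ with $\|e\|_\Sigma=1$, choosing $e$ arbitrarily if the result is zero. Let $\mathcal M$ be the second half, with scalar covariate $\tilde x_i=x_i'e$. With $\ell=\log\log\Lambda>1$, take

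$$
h=b_0+2(\ell-\log\ell),\qquad M=h\,e^{h^2/(4b_0^2)},\qquad r=n^{-1/2}Mm^2\Lambda^{1-\omega(A,h)} .
$$

Writing $\varphi$ for the standard normal density, put

$$
\hat{\mathcal L}_{b,i}f=f(-1)+y_i\,\frac{b\,w_f(b\tilde x_i)}{\varphi(\tilde x_i)},\qquad 
\hat\beta_1=\hat b\,\frac{\hat\theta^{(1)}_1}{e'\Sigma\hat\theta^{(1)}} .
$$

### 2.4 Related methods

Sondhi, Cheng and Shojaie (2024) analyze their estimator through a penalized population target, and their Lemma 1 identifies its slope with the true slope. This step fails for the logistic link. Suppose that intercepts $\pm a$ occur equally often at each covariate value. As the unit penalty grows, the target intercepts tend to zero and the target slope tends to the marginal slope, which is attenuated (Gail, Wieand and Piantadosi, 1984). Their design-scaling assumption excludes independent, identically distributed covariates, so our lower bounds do not formally contradict their theorems. Their simulations, however, use such covariates.

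The closest rate results that we know are those of Ishwaran (1996), for the scale parameter of a location mixture with a tail constraint on the mixing law. Butucea and Matias (2005) study a related unknown noise level in deconvolution. In both papers the mixed variable is observed directly. In (1) we see only whether it exceeds $x_i$, so a bounded design never reaches its tails. Khan and Tamer (2010) show how covariate tails govern rates in binary choice models. Yang and Wu (2026) obtain exact risks in a logistic model whose latent noise is Gaussian. None of these works involves a network constraint.

Higher-order orthogonal moments (Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner, 2026) reduce sensitivity to small errors in the intercepts. An energy bound also permits rare errors of constant size, and these determine our rates. To our knowledge, the rates below are new even when the network constraint is void.

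Several ingredients are borrowed:

- The bridge distribution is due to Wang and Louis (2003).
- Recovering the direction of $\beta$ by linear regression under a Gaussian design goes back to Brillinger (1982).
- Harmonic measure is known to govern the stability of analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020).
- Pairing polynomial approximation with two nearly indistinguishable priors follows Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019).

## 3 Asymptotics and Inference

### 3.1 Asymptotics

The positive constants $A,D,c_0$ and $b_0<b_1$ are fixed. The graph, $\mathcal E$, $p$ and $s$ may depend on $n$.

**Assumption 1 (Unit network).** The graph $G_n$ is unweighted, has at most $Dn$ edges, and contains a matching with at least $n/D$ edges.

A graph with maximum degree $d$ and no isolated nodes satisfies this condition with $D=4d$.

**Assumption 2 (Intercepts).** The intercepts are nonrandom, with $\|\alpha\|_\infty\le A$ and $\alpha'L_n\alpha\le\mathcal E$, where $0\le\mathcal E\le4DA^2n$.

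At the largest value of $\mathcal E$ the energy constraint is void, and we call the network uninformative.

**Assumption 3 (Design).** The pairs $(x_i,y_i)$ are independent and follow (1). The $x_i$ have a common law, and one of the following holds.

(i) We have $p=1$ and $\beta\in[b_0,b_1]$. The covariate takes values in $[-1,1]$ and has density at least $c_0$ there.

(ii) We have $x_i\sim N(0,\Sigma)$, where $\Sigma$ is known and has eigenvalues in $[c_0,1/c_0]$. Moreover $\|\beta\|_\Sigma\in[b_0,b_1]$ and $\|\beta\|_0\le s$, where $1\le s\le D\sqrt n/\log(2p)$.

The sparsity in part (ii) has the order assumed by Sondhi, Cheng and Shojaie (2024).

Fix $\eta\in(0,1/2)$ and define

$$
\mathfrak R_n=\inf\Big\{t:\ \text{some estimator satisfies }\sup_{\alpha,\beta}P(|\hat\beta_1-\beta_1|>t)\le\eta\Big\},
$$

where the supremum is over the parameters allowed above. Throughout, $c$, $C$ and all implied constants depend only on $(A,D,c_0,b_0,b_1,\eta)$, and $n$ is large enough in terms of these. In particular, the results are uniform in $\mathcal E$ and in the graph.

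**Theorem 1 (Bounded design).** Under Assumptions 1, 2 and 3(i),

$$
\mathfrak R_n\asymp n^{-1/2}\,\Lambda^{1-\omega(A,b_0)}\log\Lambda .
$$

The estimator of Section 2 attains this rate without knowing the covariate density. The lower bound holds for each such density, even when it is known.

For an uninformative network the rate is $n^{-\omega(A,b_0)/2}\log n$. The exponent lies in $(0,1)$ and satisfies $\omega(A,h)+\omega(h,A)=1$. Thus $A=b_0$ gives the rate $n^{-1/4}\log n$.

**Theorem 2 (High-dimensional Gaussian design).** Under Assumptions 1, 2 and 3(ii), with $\ell=\log\log\Lambda$,

$$
\mathfrak R_n=n^{-1/2}\exp\left\{\frac{(\ell-\log\ell)^2}{b_0^2}+O(\ell)\right\}.
$$

The estimator of Section 2 attains the upper bound.

Both lower bounds compare a vector $\beta^0$ with a multiple of itself. They therefore persist when the support of $\beta$ and all equalities among its coordinates are known. A feature network that supplies this information perfectly cannot compensate for a rough unit network.

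### 3.2 Inference

By definition, $\mathfrak R_n$ is the optimal half-length of a fixed-length interval with uniform coverage $1-\eta$. Under either design, the theorems show that such intervals can have length $O(n^{-1/2})$ if and only if $\mathcal E=O(\sqrt n)$.

For point estimation, little is lost when the energy is unknown.

**Corollary 1 (Unknown energy).** Under either design, there is an estimator that does not use $\mathcal E$ and has the following property. With probability at least $1-\eta$, its error is at most $C(\log\Lambda)^2$ times the upper bound of the corresponding theorem, both evaluated at $\mathcal E=\alpha'L_n\alpha$.

## 4 Discussion

A unit network matters here because it helps to fix the scale of the log odds ratios. Under the Gaussian design, Stein's identity gives $\Sigma^{-1}E[x_iy_i]=E[\mu'(\alpha_i+x_i'\beta)]\,\beta$. Tests of $\beta_j=0$ therefore retain root-$n$ sensitivity for every $\mathcal E$.

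The same identity shows why binary outcomes are special. For Gaussian, Poisson and binomial outcomes with $T\ge2$ trials, the derivative of the canonical mean function has the unbiased estimators $1$, $y$ and $y(T-y)/(T-1)$, respectively. The scale is then recovered without any network. A single Bernoulli trial admits no such estimator.

Our lower bounds extend to every larger model, including models with spatial confounding. The upper bounds need identically distributed covariates and a known bound $A$. They cover one bounded covariate, or Gaussian covariates with known covariance. We have not optimized the constants or studied the estimator numerically, and we do not know whether the logarithmic loss in Corollary 1 is necessary.

---

# SUPPLEMENTARY MATERIAL

## A Technical proofs

We first record the properties of the conformal map. We then bound the population criterion and its estimation error, and construct least favorable intercept distributions. The theorems follow by choosing the degree $m$.

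### The conformal map

By the Schwarz–Christoffel formula, the integral in the definition of $\psi_k$ maps the upper half-plane onto the rectangle $(-\mathsf K,\mathsf K)\times(0,\mathsf K')$, continuously up to the boundary. The scaled sine maps this rectangle onto the upper half of $\mathcal B_R$. Reflection across $(-1/k,1/k)$ gives the conformal bijection of Section 2.1.

This map is odd, is increasing on $(-1/k,1/k)$, and preserves $[-1,1]$. For $1\le z\le1/k$,

$$
\psi_k(z)=\cosh g(z),\qquad g(z)=\frac{\pi}{2\mathsf K}\int_1^z\frac{dt}{\sqrt{(t^2-1)(1-k^2t^2)}},\qquad g(1/k)=\log R .
$$

Put $\rho=e^{g(1/U)}$ and $\tilde\rho=e^{g(1/V)}$. We use three facts.

**(F1)** We have $\|P_m\|\le R^m$, and $|P_m|\le1$ on $[-U,U]$. For even $m$ and $U\le|u|\le1$, we have $P_m(u)=\cosh\{mg(|u|/U)\}$. In particular, $H\ge0$ on $[-1,1]^2$ and $\|f_\sigma\|\le CR^m$.

**(F2)** By (2), $\rho=R^{\omega(A,h)}$. The substitution $t\mapsto1/(kt)$ gives $\rho\tilde\rho=R$, which is the symmetry stated after Theorem 1.

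Write $\psi_k(u/U)=(\Phi+\Phi^{-1})/2$ with $|\Phi|\ge1$. Then $\log|\Phi|/\log R$ is harmonic on $\mathcal D_h\setminus[-U,U]$. It equals $0$ on $[-U,U]$ and $1$ on the outer slits. Its value at $u=1$ is $\omega(A,h)$, which is therefore a harmonic measure. By the maximum principle, $\omega$ is nondecreasing in $h$. By (2), it is smooth in $h$.

**(F3)** For $h\ge b_0$, the modulus $k$ stays in a compact subset of $(0,1)$. Hence, uniformly in $h$:

- $\log R\asymp\log\rho\asymp1$;
- $g'\ge c$, and $g$ is Hölder continuous of order $1/2$;
- $\log\tilde\rho\le C(1/V-1)^{1/2}\le Ce^{-h/2}$.

Our choice of $m$ thus gives $R^m\asymp\Lambda$, $m\asymp\log\Lambda$ and $\tilde\rho^{\,m}\asymp\Lambda^{1-\omega(A,h)}$.

**Lemma 1.** If $f$ has window $h$, then for every real $a$,

$$
f(\tanh(a/2))=f(-1)+\int_{-h}^hw_f(\xi)\,\mu(a+\xi)\,d\xi .
$$

*Proof.* Let $u=\tanh(a/2)$. The function $\{f(z)-f(-1)\}/(z+1)$ is holomorphic on $\mathcal D_h$ and is $O(1/|z|)$ at infinity. Cauchy's formula gives

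$$
f(u)-f(-1)=\frac1\pi\int_{|t|\ge\coth(h/2)}\operatorname{Im}f_+(t)\,\frac{(1+u)\,dt}{(t+1)(t-u)} .
$$

Substitute $t=-1/v$ with $v=\tanh(\xi/2)$. Then

$$
\frac{(1+u)\,dt}{(t+1)(t-u)}=\frac{(1+u)(1+v)}{2(1+uv)}\,d\xi=\mu(a+\xi)\,d\xi .\qquad\blacksquare
$$

### Growth of the criterion

We use the following result of Wang and Louis (2003). For $0<\lambda<1$, let $B$ have density

$$
\frac{\sin\pi\lambda}{2\pi(\cosh\lambda t+\cos\pi\lambda)},\qquad t\in\mathbb R.
$$

Then $E\mu(z+B)=\mu(\lambda z)$ for all real $z$, and $EB^2=\pi^2(\lambda^{-2}-1)/3$. For $\lambda=1$ we set $B=0$. If $\lambda$ is bounded away from zero, the density has exact order $(1-\lambda)e^{-\lambda|t|}$ on $|t|\ge1$.

**Lemma 2.** Let $b_0/2\le b^*\le b\le b_1+1$, $\Delta=b-b^*$ and $h\ge b_0$.

(a) We have $c\Delta\rho^m/m^2\le Q(b)\le C(\mathcal E/n+\Delta h^2R^m)$.

(b) If $h\le b_1+1$, then $Q(b)\ge c\Delta\rho^m/m$. If also $\Delta\log m\le1$, then $Q(b)\le C(\mathcal E/n+\Delta\rho^m/m)$.

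*Proof.* Let $\lambda=b^*/b$, so that $1-\lambda\asymp\Delta$. Let $B_i$ be independent copies of $B$, and set $a_i=\alpha_i/\lambda+B_i$ and $u_i=\tanh(a_i/2)$. Then $\mu(\alpha_i+b^*x)=E\mu(a_i+bx)$. Lemma 1 gives $\mathcal L_{b,i}f=Ef(u_i)$, and so

$$
Q(b)=\frac1N\sum_{(i,i')\in\mathcal M}EH(u_i,u_{i'}). \tag{4}
$$

Put $A_1=2A(b_1+1)/b_0$, which bounds $|\alpha_i|/\lambda$, and $U_1=\tanh\{(A_1+1)/2\}>U$.

*Lower bounds.* For $t\ge1$, the event $\{a_i\ge A_1+t,\ a_{i'}\le A_1\}$ has probability at least $c\Delta e^{-t}$. On this event, $F(u_i)-F(u_{i'})\ge c$, $u_i\ge U_1$ and $1-u_i\le2e^{-t}$. By (F1),

$$
H(u_i,u_{i'})\ge c\rho^m\exp\big[-m\{g(1/U)-g(u_i/U)\}\big].
$$

For (a), take $t=2\log m$ and use the Hölder continuity of $g$. In (b), $V$ is bounded away from $1$, so $g'\le C$ on $[U_1/U,1/U]$, and we take $t=1+\log m$. In both cases the exponential factor is at least $c$. Since $H\ge0$, the bounds follow from (4).

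*Upper bound in (a).* Replacing $b^*$ by $b$ changes $\mathcal L_{b,i}f_\sigma$ by at most $C\Delta h^2R^m$, and $\mathcal L_{b,i'}F^\sigma$ by at most $C\Delta$. These two factors are bounded by $CR^m$ and $C$. After the replacement, each term of (4) is at most $C(\alpha_i-\alpha_{i'})^2$, because $F$ is Lipschitz on $[-1,1]$. Summing and using $N\ge cn$ proves the bound.

*Upper bound in (b).* If $|a_i|\le A+m^{-2}$, then $P_m(u_i)\le C$ by (F1) and Hölder continuity. Therefore

$$
H(u_i,u_{i'})\le C(a_i-a_{i'})^2+CP_m(u_i)\,\mathbf 1\{|a_i|>A+m^{-2}\}.
$$

Since $E(a_i-\alpha_i)^2\le C\Delta$, the first term has mean at most $C(\alpha_i-\alpha_{i'})^2+C\Delta$.

The event $A+m^{-2}<|a_i|\le A_1+1$ has probability at most $C\Delta m^4$ by Markov's inequality. On it, $P_m(u_i)\le e^{mg(U_1/U)}\le\rho^me^{-cm}$.

At $t>A_1+1$, the density of $|a_i|$ is at most $C\Delta e^{-\lambda t}$. When $|a_i|=t$, the bound $g'\ge c$ gives $P_m(u_i)\le\rho^m\exp(-cme^{-t})$. Moreover,

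$$
\int_{\mathbb R}e^{-\lambda t}\exp(-cme^{-t})\,dt\le Cm^{-\lambda}\le C/m,
$$

where the last step uses $\Delta\log m\le1$. Since $\log\rho\ge c$, every contribution involving $\Delta$ is at most $C\Delta\rho^m/m$. $\blacksquare$

### Control of the estimation error

We begin with the first stage under the Gaussian design. By Stein's identity, $E\hat\theta^{(0)}=\kappa_0\beta$ and $E\hat\theta^{(1)}=\kappa_1\beta$. Here $\kappa_0,\kappa_1\in[c,1/4]$ are averages of $E\mu'(\alpha_i+x_i'\beta)$.

The coordinates of $\Sigma^{-1}x_iy_i$ are uniformly sub-Gaussian. Hence the event

$$
\mathcal G=\{\|\hat\theta^{(0)}-\kappa_0\beta\|_\infty\le t_n\}
$$

has probability at least $1-\eta/3$. On $\mathcal G$, the thresholded vector has squared Euclidean distance at most $4st_n^2\le Cn^{-1/2}$ from $\kappa_0\beta$.

Condition on the first half of the data, assume $\mathcal G$, and put $b^*=e'\Sigma\beta$. In the second half, $x_i'\beta=b^*\tilde x_i+\epsilon_i$, where $\tilde x_i\sim N(0,1)$ and $\epsilon_i$ is an independent centered normal variable. Its variance is

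$$
\|\beta\|_\Sigma^2-b^{*2}=\min_t\|\beta-te\|_\Sigma^2\le Cn^{-1/2}.
$$

Since $b^*>0$ and $\mu''$ is bounded,

$$
b_0-Cn^{-1/2}\le b^*\le b_1,\qquad \big|E[y_i\mid\tilde x_i]-\mu(\alpha_i+b^*\tilde x_i)\big|\le Cn^{-1/2}. \tag{5}
$$

Statements about $\hat Q$ and $\hat b$ under the Gaussian design are conditional in this sense. Under the bounded design, $b^*=\beta$.

**Lemma 3.** Under either design, $E\{\hat Q(b)-Q(b)\}^2\le C\Lambda^2M^2/n$ for every $b\in[b_0,b_1+1]$.

*Proof.* *Bounded design.* Let $N_I$ count the covariates in cell $I$ on the side of node $i$. The cell labels are exchangeable, so conditioning on them gives

$$
E\left[\frac{Ny_i\mathbf 1\{x_i\in I\}}{\max(N_I,n_0)}\right]=E[\mu(\alpha_i+b^*x_i)\mid x_i\in I]\;E\left[\frac{N_I}{\max(N_I,n_0)}\right].
$$

Since $EN_I\ge2n_0\ge c\sqrt n$, Chebyshev's inequality shows that the last factor is $1-O(n^{-1/2})$. The regression function varies by $O(n^{-1/2})$ on each cell. Thus $\hat{\mathcal L}_{b,i}f$ has bias at most $C\|f\|n^{-1/2}$. It is also bounded by $C\|f\|$. The two sides of the matching are independent, so $\hat Q$ has bias at most $C\Lambda n^{-1/2}$.

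Now change one observation. Its own term in $\hat Q$ changes by at most $C\Lambda/N$, and at most two cell counts change by one. If such a cell holds $\nu\ge1$ other nodes, the reciprocal of its truncated count changes by at most $1/(\nu n_0)$. The total change in the corresponding estimates $\hat{\mathcal L}f$ is therefore at most $C\|f\|N/(Jn_0)\le C\|f\|$. Hence $\hat Q$ changes by at most $C\Lambda/N$. The Efron–Stein inequality gives $\operatorname{Var}\hat Q\le C\Lambda^2/n$.

*Gaussian design.* By (5), $\hat{\mathcal L}_{b,i}f_\sigma$ has bias at most $Ch\Lambda n^{-1/2}$. Its mean is at most $Ch\Lambda$ in absolute value. Its second moment is at most

$$
C\Lambda^2\left(1+\int_{|x|\le h/b}\frac{dx}{\varphi(x)}\right)\le C\Lambda^2M^2 .
$$

Since $F^\sigma$ has the fixed window $b_0$, the estimate $\hat{\mathcal L}_{b,i'}F^\sigma$ is bounded and has bias $O(n^{-1/2})$. All $2N$ nodes are independent, and the claim follows. $\blacksquare$

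**Lemma 4.** Let $Z_j$ be finitely many random variables indexed by consecutive integers. Suppose that for some index $j_0$ and numbers $\zeta_j$,

$$
E(Z_j-\zeta_j)^2\le C\quad\text{and}\quad\zeta_j\ge c(j-j_0)\qquad\text{for all }j\ge j_0 .
$$

Then any minimizer $\hat\jmath$ of $Z_j^2-j$ satisfies $P(|\hat\jmath-j_0|>t)\le C'(1+\zeta_{j_0}^2)/t$ for all $t>0$, where $C'$ depends only on $c$ and $C$.

*Proof.* We may assume that $t\ge8/c^2$. By Markov's inequality, $P(Z_{j_0}^2>t)$ satisfies the required bound. If $Z_{j_0}^2\le t$, then $0\le Z_{\hat\jmath}^2\le t+\hat\jmath-j_0$, and so $\hat\jmath\ge j_0-t$.

If moreover $\hat\jmath=j_0+d$ with $d>t$, then $|Z_{j_0+d}|\le\sqrt{2d}\le cd/2$. For fixed $d$, this has probability $O(d^{-2})$ by Chebyshev's inequality. Summing over $d>t$ completes the proof. $\blacksquare$

### Least favorable intercepts

Let $\beta^0=b_0$ under the bounded design, and $\beta^0=(b_0/\sqrt{\Sigma_{11}},0,\dots,0)'$ under the Gaussian design. Put $\xi=x'\beta^0$ and $v=\tanh(\xi/2)$. We compare $\beta^0$ with $(1+\Delta)\beta^0$, where $\Delta>0$ is at most a small constant.

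Let $\eta'=(1-2\eta)/4$ and $\varepsilon=\eta'\mathcal E/(4DA^2n)$. With $u=\tanh(a/2)$, define

$$
\Pi_1=(1-\varepsilon)\delta_0+\varepsilon\operatorname{Unif}[-A,A],\qquad 
\bar\mu(v)=\int\frac{(1+u)(1+v)}{2(1+uv)}\,\Pi_1(da).
$$

The change of slope alters the averaged regression function by

$$
\Gamma(v)=\bar\mu(v_\Delta)-\bar\mu(v),\qquad v_\Delta=\tanh\{(1+\Delta)\operatorname{artanh}v\}.
$$

**Lemma 5.** There is a constant $c_*>0$ with the following property. Suppose that $f$ has window $A$, that $f(\pm1)=0$, and that

$$
\|f\|\le\varepsilon/A,\qquad nE\big[e^{|\xi|}\{\Gamma(v)-f(v)\}^2\big]\le c_* .
$$

Then $\mathfrak R_n\ge\Delta\beta^0_1/2$.

*Proof.* Lemma 1, with the roles of $a$ and $\xi$ exchanged, gives $f(v)=\int_{-A}^Aw_f(a)\mu(a+\xi)\,da$. Letting $\xi\to\infty$ shows that $\int w_f=0$. Also $|w_f|\le\varepsilon/(2A)$. Hence $\Pi_0=\Pi_1+w_f(a)\,da$ is a probability measure on $[-A,A]$, with mass $1-\varepsilon$ at zero.

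Draw the intercepts independently from $\Pi_0$ with coefficient $\beta^0$, or from $\Pi_1$ with coefficient $(1+\Delta)\beta^0$. In both cases $E\alpha'L_n\alpha\le2DA^2n\varepsilon$. Assumption 2 therefore fails with probability at most $\eta'/2$.

Under either prior the observations are independent and identically distributed. The two success probabilities $p_0$ and $p_1$ differ by $\Gamma(v)-f(v)$, and $p_0(1-p_0)\ge ce^{-|\xi|}$. Bounding each Kullback–Leibler divergence by the chi-squared divergence shows that the joint laws have divergence at most $Cc_*$. For small $c_*$, their total variation distance is at most $\eta'$.

If $\mathfrak R_n<\Delta\beta_1^0/2$, some estimator yields a test between the two priors whose errors sum to at most $2\eta+\eta'$. This requires total variation at least $3\eta'$, a contradiction. $\blacksquare$

Taking $f=0$ and using $|\Gamma(v)|\le\Delta|\xi|$ gives $\mathfrak R_n\ge cn^{-1/2}$. This proves both lower bounds when $\Lambda$ is bounded. For the lower bounds we may therefore assume that $\Lambda$ exceeds a large constant, in which case

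$$
\varepsilon\ge c\Lambda/\sqrt n . \tag{6}
$$

To construct $f$, fix either $V=\tanh(b_0/2)$ or $V=1$, and let $k=UV$. When $V=1$ we have $\tilde\rho=1$. The function $t(v)=\psi_k(v/V)$ maps $\mathcal D_A$ conformally onto $\mathcal B_R$. Put $t_1=t(1)$ and $R_1=\sqrt{\tilde\rho R}$, and let

$$
\mathcal C=\partial\mathcal B_{R_1}\cup\{\tau\in\mathcal B_{R_1}\cap\mathbb R:|\tau|\ge t_1\}.
$$

**Lemma 6.** Let $\Omega$ be a real polynomial with all zeros in $(-t_1,t_1)$, and let $\Theta=\int_{\mathcal C}|d\tau|/|\Omega(\tau)|$. There is a function $f$ with window $A$ and $f(\pm1)=0$ such that

$$
|\Gamma(v)-f(v)|\le C\Delta\Theta\,|\Omega(t(v))|\quad(-1<v<1),\qquad 
\|f\|\le C\Delta\Big(1+\Theta\sup_{\mathcal B_R}|\Omega|\Big).
$$

*Proof.* The preimage $\mathcal K$ of $\overline{\mathcal B}_{R_1}$ is a fixed compact subset of $\mathcal D_A$. On a neighborhood of $\mathcal K$, the function $\bar\mu$ is holomorphic, with derivative bounded uniformly in $\varepsilon$.

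For $v\in\mathcal K$ with $\operatorname{Re}v\ge0$, put $z=(1-v)/(1+v)$. Then $|z|\le1$ and $|1+z|\ge c$. With principal branches,

$$
v_\Delta=\frac{1-z^{1+\Delta}}{1+z^{1+\Delta}},\qquad |z^{1+\Delta}-z|\le\Delta|z\log z| .
$$

On the cut $v>1$, the two boundary values of $z^{1+\Delta}$ differ by at most $2\pi\Delta|z|$. Thus, for small $\Delta$, the function $\Gamma$ is holomorphic off the cut and satisfies $|\Gamma|\le C\Delta|z\log z|$. Its jump across the cut is at most $C\Delta(v-1)$. Since $v_\Delta$ is odd in $v$, the same bounds hold in the left half-plane with $-v$ in place of $v$.

Consider $\Gamma(v)/(t^2-t_1^2)$ as a function of $t=t(v)$. It is holomorphic on $\mathcal B_{R_1}\setminus\mathcal C$, with at most logarithmic growth at $\pm t_1$. Its values on the ellipse and its jumps across the slits are $O(\Delta)$. Cauchy's formula gives

$$
\Gamma(v)=(t^2-t_1^2)\int_{\mathcal C}\frac{\nu(\tau)\,d\tau}{\tau-t},\qquad|\nu|\le C\Delta .
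$$

Following Hermite's interpolation formula, define

$$
f(v)=(t^2-t_1^2)\int_{\mathcal C}\frac{\Omega(\tau)-\Omega(t)}{\Omega(\tau)(\tau-t)}\,\nu(\tau)\,d\tau .
$$

This is a polynomial in $t$, with real coefficients by conjugation symmetry. Hence $f$ has window $A$, and it vanishes at $v=\pm1$.

For real $|t|<t_1$ and $\tau\in\mathcal C$, we have $|t^2-t_1^2|\le C|\tau-t|$. Subtracting the last two displays gives the first bound. For $t\in\partial\mathcal B_R$ we have $|\tau-t|\ge c$, and the maximum principle gives the second. $\blacksquare$

### Proof of Theorem 1

*Upper bound.* Since $\Lambda\le C\sqrt n$, we have $r(b_0)\le Cn^{-\omega(A,b_0)/2}\log n$. By (F2), $r$ is nonincreasing. For large $n$, the grid therefore lies in $[b_0,b_1+1]$, and each step is at most $1/(\log n)^2$. Since $\omega$ is Lipschitz on this interval, consecutive steps have bounded ratio.

Let $j_0$ be the first index with $b^{(j_0)}\ge b^*$, and set

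$$
Z_j=\frac{\sqrt n\,\hat Q(b^{(j)})}{\Lambda M},\qquad\zeta_j=\frac{\sqrt n\,Q(b^{(j)})}{\Lambda M}. \tag{7}
$$

Lemma 3 gives $E(Z_j-\zeta_j)^2\le C$. For $j\ge j_0$, Lemma 2(b) and (F3) give

$$
\zeta_j\ge c\,\frac{b^{(j)}-b^*}{r(b^{(j)})}\ge c(j-j_0),\qquad 
\zeta_{j_0}\le C+C\,\frac{b^{(j_0)}-b^*}{r(b^{(j_0)})}\le C .
$$

Also $|\hat b-b^*|\le(|\hat\jmath-j_0|+1)r(b_0)$. Applying Lemma 4 to (3), we obtain, with $r_n=r(b_0)$,

$$
P(|\hat b-b^*|>tr_n)\le C/t\qquad\text{for all }t>0. \tag{8}
$$

*Lower bound.* Take $h=b_0$ and $V=\tanh(b_0/2)$, with $m$ as in Section 2.2. Apply Lemma 6 with $\Omega=\mathsf T_m$. On $\partial\mathcal B_{R_1}$ we have $|\mathsf T_m|\ge cR_1^m$. On the slits, $|\tau|=\cosh\vartheta$ with $\log\tilde\rho\le\vartheta\le\log R_1$, and $|\mathsf T_m(\tau)|\ge e^{m\vartheta}/2$. Hence $\Theta\le C\tilde\rho^{-m}/m$.

Choose $\Delta=c_1n^{-1/2}m\tilde\rho^{\,m}$, which has order $c_1r(b_0)$ and tends to zero. The design gives $|v|\le V$, so $|\mathsf T_m(t(v))|\le1$. Lemma 6 yields

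$$
|\Gamma(v)-f(v)|\le Cc_1n^{-1/2},\qquad\|f\|\le C\Delta\rho^m/m\le Cc_1\Lambda/\sqrt n .
$$

By (6), Lemma 5 applies when $c_1$ is a small enough constant. Thus $\mathfrak R_n\ge c\,r(b_0)$. $\blacksquare$

### Proof of Theorem 2

*Upper bound.* Here $m\asymp e^\ell$ and $e^{-h/2}\asymp\ell e^{-\ell}$. By (F3), $\Lambda^{1-\omega(A,h)}\asymp\tilde\rho^{\,m}=e^{O(\ell)}$. Moreover,

$$
\log M=(\ell-\log\ell)^2/b_0^2+O(\ell).
$$

In particular, the step $r$ tends to zero uniformly in $\mathcal E$.

Define $j_0$, $Z_j$ and $\zeta_j$ as in (7). By (5), $0\le b^{(j_0)}-b^*\le Cr$. For $j\ge j_0$, Lemma 2(a) gives

$$
\zeta_j\ge c(j-j_0),\qquad\zeta_{j_0}\le C+Ch^2m^2\tilde\rho^{\,m}=e^{O(\ell)} .
$$

By Lemmas 3 and 4, (8) holds with $r_n=n^{-1/2}Me^{C\ell}$.

Chebyshev's inequality shows that, with conditional probability at least $1-\eta/3$,

$$
|\hat\theta_1^{(1)}-\kappa_1\beta_1|+|e'\Sigma\hat\theta^{(1)}-\kappa_1b^*|\le Cn^{-1/2}.
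$$

Since $\kappa_1b^*\ge c$ and $|\beta_1|\le C$, on this event $|\hat\beta_1-\beta_1|\le C(|\hat b-b^*|+n^{-1/2})$. Combining this with (8) and $P(\mathcal G)\ge1-\eta/3$ proves the upper bound.

*Lower bound.* Take $V=1$, so that $t_1=1$. Let $\mathsf S_d$ be the polynomial defined by $\mathsf S_d(\cos\vartheta)=\sin(d\vartheta)/\sin\vartheta$. Apply Lemma 6 with

$$
\Omega=\mathsf S_d^{\,q},\qquad q=\lceil2\ell/b_0^2\rceil,\qquad d=\left\lfloor\frac{\log\Lambda}{2q\log R}\right\rfloor .
$$

For large $\Lambda$, the degree $d$ is large and $|\mathsf S_d|\ge d$ on $\mathcal C$. Hence $\Theta\le Cd^{-q}$. On $\mathcal B_R$ we have $|\mathsf S_d|\le dR^d$, and so

$$
\|f\|\le C\Delta R^{dq}\le C\Delta\sqrt\Lambda . \tag{9}
$$

On $(-1,1)$ we have $|\mathsf S_d(t)|\le\min\{d,(1-t^2)^{-1/2}\}$. Since $t(v)$ is a diffeomorphism of $[-1,1]$, we also have $1-t(v)^2\ge c(1-v^2)\ge C_1^{-2}e^{-|\xi|}$ for a constant $C_1$. Put

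$$
h_*=2\log(d/C_1)=2(\ell-\log\ell)+O(1).
$$

Lemma 6 now gives

$$
|\Gamma(v)-f(v)|^2\le C\Delta^2\exp\{-q(h_*-|\xi|)_+\}.
$$

For large $\Lambda$ we have $q\ge h_*/b_0^2$. Therefore

$$
q(h_*-|\xi|)+\frac{\xi^2}{2b_0^2}\ge\frac{h_*^2}{2b_0^2}\qquad\text{for }|\xi|\le h_* .
$$

Recall that $\xi\sim N(0,b_0^2)$. Using this inequality on $|\xi|\le h_*$ and the normal tail bound on $|\xi|>h_*$, we obtain

$$
E\big[e^{|\xi|}\{\Gamma(v)-f(v)\}^2\big]\le C\Delta^2\exp\{h_*-h_*^2/(2b_0^2)\}.
$$

Choose $\Delta=c_1n^{-1/2}\exp\{h_*^2/(4b_0^2)-h_*/2\}$, which tends to zero uniformly in $\mathcal E$. For small $c_1$, the second inequality required by Lemma 5 holds. Since $\sqrt n\,\Delta=\Lambda^{o(1)}$ as $\Lambda\to\infty$, the first follows from (6) and (9). Hence

$$
\mathfrak R_n\ge c\Delta=n^{-1/2}\exp\{(\ell-\log\ell)^2/b_0^2+O(\ell)\}.\qquad\blacksquare
$$

### Proof of Corollary 1

We use the method of Lepski (1990). For $j\ge1$, let $\mathcal E_j=\min(2^j\sqrt n,4DA^2n)$, stopping when the second value is reached. Let $\hat b_j$ and $r_{n,j}$ be the estimator and the radius in (8) for the budget $\mathcal E_j$. Under the Gaussian design, all of these estimators share one first stage.

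Form the closed intervals $\hat b_j\pm C_2j^2r_{n,j}$. Find the smallest index such that the intervals from that index onward have a common point, and report the midpoint of their intersection.

Let $j^*$ be the first index with $\mathcal E_{j^*}\ge\alpha'L_n\alpha$. By (8) and a union bound, all intervals with $j\ge j^*$ contain $b^*$ with probability at least $1-\eta/3$, provided $C_2$ is large enough. The reported point then lies in the $j^*$th interval, so its error is at most $2C_2j^{*2}r_{n,j^*}$.

With $\Lambda$ evaluated at $\alpha'L_n\alpha$, we have $j^*\le C\log\Lambda$ and $20+\mathcal E_{j^*}/\sqrt n\asymp\Lambda$. This proves the claim for the bounded design. For the Gaussian design, we pass from $\hat b$ to $\hat\beta_1$ as in the proof of Theorem 2. $\blacksquare$
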